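# Logistic Bandits: The Minimax Price of One-Pass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic bandits with changing arm sets and ask what a learner loses when it replaces its data by a small summary. Recent one-pass algorithms match the leading regret term of maximum likelihood up to factors of the parameter norm, which suggests that little is lost. We show that the loss can be polynomial in the horizon $T$, and we determine it up to logarithmic factors in every fixed dimension $d\ge3$. If $S$ bounds the parameter norm, the minimax regret has a threshold at $N=S^{(d-2)/2}$ bits of memory. From polylogarithmic memory up to the threshold, it is $\min\{T,\sqrt{NT}\}$. Above the threshold it is $\min\{T,\sqrt{NT},\sqrt T+S^{d/2}\}$, even if the whole history is stored. Two consequences apply to every algorithm whose memory is a fixed polynomial in $d$, $S$ and $\log T$. It cannot attain geometry-aware regret, and it needs a burn-in term exponential in $S$ in dimensions where more memory gives a quasi-polynomial one.

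## 1 Introduction

Logistic bandits are the basic model of sequential decisions with binary feedback, and the most studied case of generalized linear bandits (Filippi et al., 2010). In each of $T$ rounds, a learner sees a set of arms in the unit ball of $\mathbb R^d$ and plays one of them, $X_t$. It receives a Bernoulli reward with mean $\mu(X_t^\top\theta_*)$, where $\mu(z)=1/(1+e^{-z})$ and $\|\theta_*\|\le S$. The link $\mu$ is flat far from the origin, and its largest inverse slope $\kappa$ can be of order $e^S$.

Methods based on maximum likelihood have moved $\kappa$ into an additive *burn-in* term. They attain the leading term $d\sqrt{T/\kappa_*}$, where $\kappa_*$ is the inverse slope at the optimal arms (Faury et al., 2020; Abeille et al., 2021; Lee et al., 2024). These methods store all the data. A second line of work reaches the same leading term, up to factors of $S$ and logarithms, with one-pass updates of $O(d^2)$ numbers (Faury et al., 2022; Zhang and Sugiyama, 2023; Zhang et al., 2025; Kim et al., 2026).

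Zhang et al. (2025) identify two remaining gaps. Their leading term is polynomial in $S$, which they attribute to the one-pass requirement. Their burn-in is proportional to $\kappa$, whereas maximum likelihood admits *geometry-aware* bounds, such as one that replaces $\kappa$ by the number of poor arms (Abeille et al., 2021). They ask whether such bounds are possible without maximum likelihood. Behind both gaps is one question: can a small summary always replace the data?

**Table 1.** Regret and memory for fixed $d$, omitting logarithmic factors and the trivial cap at $T$.

| Result | Regret | Memory |
|---|---|---|
| OFUGLB (Lee et al., 2024) | $\sqrt{T/\kappa_*}+\kappa$ | whole history |
| GLB-OMD (Zhang et al., 2025) | $S^2\sqrt{T/\kappa_*}+S^4\kappa$ | $O(d^2)$ numbers |
| Algorithm 1 (Theorem 3) | $S^{(d-2)/4}\sqrt T$ | polylogarithmic |
| Lower bound (Theorem 2a) | $S^{(d-2)/4}\sqrt T$ | below $S^{(d-2)/2}$ bits |
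| Algorithm 2 (Theorem 4) | $\sqrt{T/\kappa_*}+S^{d/2}$ | $S^{(d-2)/2}$ bits |
| Lower bound (Theorem 2b) | $\min\{S^{(d-2)/4}\sqrt T,\ S^{d/2}\}$ | unrestricted |

**Our Results.** The answer is no, and Table 1 gives the price with matching upper and lower bounds. For example, let $S=T^{1/d}$. Up to logarithmic factors, $T^{1/2-1/d}$ bits give regret $\sqrt T$, and fewer bits force regret $T^{3/4-1/(2d)}$. The latter rate is already achieved with polylogarithmic memory, so extra memory is of almost no use until the threshold is reached. When arm sets change, we deduce that polynomial memory permits neither geometry-aware bounds nor a subexponential burn-in. To our knowledge, this is the first regret separation between polynomial and unrestricted memory in a generalized linear bandit.

**Technical Contribution.** The obstacle is exploration, since a small state suffices to predict the rewards of the arms actually played. On the flat part of the link, an arm that is almost never rewarded says little about its neighbors. Every new arm must therefore be tried. A learner with little memory cannot tell new arms from old ones, so it must retry the old ones whenever the arm set changes. Conversely, it is enough to remember approximate convex hulls of the rejected arms. The sizes and growth of these hulls give the exponents $(d-2)/2$ and $d/2$.

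## 2 Preliminary

Throughout, $d\ge3$, $S\ge1$, $T\ge2$ and $L=\ln(dST)$. Norms are Euclidean, and $\|x\|_H^2=x^\top Hx$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The symbol $\widetilde\Theta$ hides constants and powers of $L$ that depend only on $d$.

### 2.1 Problem Formulation

**Assumption 1** (bounded domain). The parameter $\theta_*$ lies in $\Theta=\{\theta:\|\theta\|\le S\}$. The arm sets $\mathcal X_1,\dots,\mathcal X_T$ are nonempty finite subsets of the unit ball with at most $K$ elements each, where $2\le K\le\infty$. They are fixed before play and revealed one at a time.

Let $x_{t,*}$ maximize $x^\top\theta_*$ over $\mathcal X_t$, and let $r_t$ be the reward in round $t$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mu(x_{t,*}^\top\theta_*)-\mu(X_t^\top\theta_*)\big).$$
With $\mathcal X_{[T]}=\bigcup_t\mathcal X_t$, the usual curvature constants are
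$$\kappa=\max_{x\in\mathcal X_{[T]},\,\theta\in\Theta}\frac1{\mu'(x^\top\theta)},\qquad \kappa_{\mathcal X}=\max_{x\in\mathcal X_{[T]}}\frac1{\mu'(x^\top\theta_*)},\qquad \kappa_*=\frac{T}{\sum_t\mu'(x_{t,*}^\top\theta_*)}.$$

### 2.2 Learners with Bounded Memory

An *$M$-bit learner* knows $d,S,K,T$ and has an independent read-only random tape $\omega$. It carries a state $W_t\in\{0,1\}^M$ between rounds and acts by arbitrary measurable maps
$$X_t=\pi_t(W_t,\mathcal X_t,\omega),\qquad W_{t+1}=\psi_t(W_t,\mathcal X_t,r_t,\omega).$$
Let $\mathfrak R(M)$ be the infimum over such learners of the worst-case expected regret under Assumption 1. We write $\mathfrak R(\infty)$ when memory is unrestricted.

**Remark 1.** Computation within a round is free. The lower bounds therefore cover online mirror descent in finite precision, warm-up procedures, sketches and stored subsamples. Similar models are used by Huang et al. (2026) and Lyu and Huang (2026) to study memory together with batching.

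## 3 Main Results and Proposed Methods

This section states the minimax rates and then presents the two algorithms that attain them.

### 3.1 The Memory Threshold

**Theorem 1.** *Fix $d\ge3$, and let $N=S^{(d-2)/2}$ and $n=\min\{K,N\}$. There is a constant $C$, depending only on $d$, such that*
$$\mathfrak R(M)=\begin{cases}\widetilde\Theta\big(\min\{T,\sqrt{nT}\}\big)&\text{if } CL^2\le M\le N/(CL^C),\\[3pt]\widetilde\Theta\big(\min\{T,\sqrt{nT},\sqrt T+S^{d/2}\}\big)&\text{if } CL^CN\le M\le\infty.\end{cases}$$

For $K\le N$, a learner below the threshold pays $\sqrt{KT}$, the rate of an unstructured $K$-armed bandit. This happens even in dimension three. The lower bounds hold in all dimensions with explicit constants.

**Theorem 2.** *Suppose $\underline S=S/(8\ln T+24)$ is at least $1$. Let $\underline N=\lceil\underline S^{(d-2)/2}\rceil$ and $k=\min\{K-1,\underline N,T\}$. Then:*

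*(a) $\mathfrak R(M)\ge\sqrt{kT}/80$ whenever $M\le\underline N/50$.*

*(b) $\mathfrak R(\infty)\ge\min\{\sqrt{kT},\underline S^{d/2}\}/80$.*

Letting the dimension grow gives two consequences for one-pass methods. In both, $K=\infty$.

**Corollary 1** (geometry-aware bounds). *For every $T$ there are $d,S=O(\log T)$ and a known set of $\lceil\sqrt T\rceil+1$ arms with the following property. When all arm sets are subsets of it, Algorithm 2 has expected regret $\sqrt T\,\mathrm{polylog}(T)$. Every learner with at most $\sqrt T/50$ bits has expected regret at least $T^{3/4}/80$ on some such instance.*

**Corollary 2** (burn-in). *Fix $p\ge1$, let $d=\lceil(\ln S)^2\rceil$, and let $S\to\infty$. With unrestricted memory, expected regret*
$$O\big(dL\sqrt{T/\kappa_*}\big)+L^3e^{O((\ln S)^3)}$$
*is achievable for every $T$. Suppose instead that, for every $T$, a learner uses at most $(S\ln T)^p$ bits and guarantees expected regret $(S\ln T)^p(\sqrt T+b(S))$. Then $b(S)\ge e^{S/2-o(S)}$. The instances that force this have $\kappa_{\mathcal X}\le e^{S/2+o(S)}$.*

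In this regime, the exponential burn-in is caused by the memory constraint. Zhang et al. (2025) conjecture that a burn-in proportional to $\kappa_{\mathcal X}$ is attainable in one pass. Corollary 2 shows that polynomial memory cannot improve this to $\kappa_{\mathcal X}^{1-\varepsilon}$.

### 3.2 Matching Methods

**Online Predictor.** A *predictor* outputs a logit $z_t$ with $|z_t|\le S\|X_t\|$, after seeing $X_t$ and before seeing $r_t$. We measure its error by the squared Hellinger distance
$$h(z,z')=1-\sqrt{\mu(z)\mu(z')}-\sqrt{\mu(-z)\mu(-z')},\qquad h_t=h(z_t,X_t^\top\theta_*).$$
It is *$\beta$-accurate* if $\sum_th_t\le\beta$ with probability at least $1-1/T$, however the arms are selected.

**Lemma 1.** *(a) There is an $O(d^2L^2)$-accurate predictor that uses $O(d^2L^2)$ bits. It has the form $z_t=X_t^\top\hat\theta_t$, where $\hat\theta_t\in\Theta$ is determined before round $t$. (b) With unrestricted memory, there is an $O(dL)$-accurate predictor.*

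The predictor in (a) is a center-of-gravity method (Levin, 1965) that accumulates gradients until they justify a cut. The one in (b) is the Bayesian mixture analyzed by Foster et al. (2018).

**Summarizing Rejected Arms.** A *cut* is a pair $(x,a)$, where $1/S\le\|x\|\le1$ and $a$ is an integer with $|a|\le\ln T+8$. A parameter $\theta$ *obeys* the cut if $x^\top\theta\le a$. A *sketch* of a set $\mathcal H$ of cuts is a subset $\mathcal H'$ such that every $\theta\in\Theta$ obeying $\mathcal H'$ satisfies $x^\top\theta\le a+1$ for all $(x,a)\in\mathcal H$. For a large absolute constant $C_0$, set
$$\bar N=C_0d^2L^3(C_0SL)^{(d-2)/2},\qquad \bar E=C_0d^2L^2(18S)^{d/2}.$$

**Lemma 2.** *(a) Every finite set of cuts has a sketch of size at most $\bar N$. A sketch can also be maintained under $T$ insertions while storing at most $\bar N$ cuts, each with an $O(L)$-bit label.*

*(b) Let $(x_i,a_i)$, $i\le m$, be cuts. Suppose that for each $i$, some $\theta_i\in\Theta$ obeys all earlier cuts and has $x_i^\top\theta_i\ge a_i+1$. Then $m\le\bar E$.*

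**Exploration with Small Memory.** A learner that cannot store a sketch can compute one from the current arm set. This gives a short list of arms on which any underestimate becomes visible.

**Lemma 3.** *Let $\mathcal Y$ be a finite set of arms, $\hat\theta\in\Theta$ and $\varepsilon\in[1/T,1]$. There is a* witness set *$\mathcal W\subseteq\mathcal Y$ of size at most $\bar N+d$ with the following property. If $\theta\in\Theta$ and $\mu(x^\top\theta)-\mu(x^\top\hat\theta)\ge\varepsilon$ for some $x\in\mathcal Y$, then $|\mu(w^\top\theta)-\mu(w^\top\hat\theta)|\ge\varepsilon/(200d)$ for some $w\in\mathcal W$.*

We explore these arms by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Zhu et al. (2022) use spanners in the same role for linear rewards.

> **Algorithm 1** (witness sampling)
>
> Let $m=\min\{K,\bar N+d\}$ and $\varepsilon_j=2^jd^2\sqrt{mL/T}$. In round $t$:
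>
> 1. Obtain $\hat\theta_t$ from Lemma 1(a). Let $\hat x$ maximize $x^\top\hat\theta_t$ over $\mathcal X_t$, and set $\mathrm{gap}(x)=\mu(\hat x^\top\hat\theta_t)-\mu(x^\top\hat\theta_t)$.
> 2. For each $j\ge0$ with $\varepsilon_j\le1$, compute a witness set $\mathcal W_j$ for $\{x\in\mathcal X_t:\mathrm{gap}(x)\le2\varepsilon_j\}$, $\hat\theta_t$ and $\varepsilon_j$.
> 3. For each such $j$, add probability $2^{-j-1}/m$ to every arm of $\mathcal W_j$. Give the remaining probability to $\hat x$.
> 4. Draw $X_t$, observe $r_t$ and update the predictor.

**Theorem 3.** *Algorithm 1 uses $O(d^2L^2)$ bits and satisfies $\mathbb E[\mathrm{Reg}_T]\lesssim d^2L^{3/2}\sqrt{\min\{K,\bar N\}\,T}$.*

**Exploration above the Threshold.** With more memory, the learner can keep cuts across rounds and act optimistically. The cuts come from the predictor, so $\theta_*$ may violate some of them. We record each cut with a probability no larger than the prediction error that its violation would imply. Few false cuts are then recorded. We spread the cuts over more lists than there are false cuts, so that one list remains correct.

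> **Algorithm 2** (optimism with sketched cuts)
>
> Take a $\beta$-accurate predictor with $\beta\ge L$. Start with $B=\lfloor2\beta+\ln T\rfloor+1$ empty lists of cuts, each stored as a sketch, and the quadratic $Q\equiv0$. In round $t$:
>
> 1. Let $\mathcal C_t$ be the set of $\theta\in\Theta$ that satisfy $Q(\theta)\le320\beta+1$ and obey the sketch of at least one list. If it is empty, play any arm and go to step 5.
> 2. Choose $(X_t,\tilde\theta_t)$ to maximize $x^\top\theta$ over $\mathcal X_t\times\mathcal C_t$, and play $X_t$. Obtain $z_t$, and set $u_t=X_t^\top\tilde\theta_t$ and $g_t=\mu(u_t)-\mu(z_t)$.
> 3. If $g_t\ge1/T$, apply the first case that holds.
>    - (i) If $u_t>z_t+4$, let $a_t$ be the integer of least modulus in $[z_t+1,u_t-2]$. Propose the cut $(X_t,a_t)$ and set $\theta'=\tilde\theta_t$.
>    - (ii) If some $\theta'\in\mathcal C_t$ has $X_t^\top\theta'<z_t-4$, let $a_t=\lceil1-z_t\rceil$ and propose $(-X_t,a_t)$.
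>    - (iii) Otherwise add $\mu'(z_t)(X_t^\top\theta-z_t)^2$ to $Q(\theta)$.
> 4. If a cut was proposed, then with probability $\mu'(a_t)/20$ insert it into one list whose sketch $\theta'$ obeys.
> 5. Observe $r_t$ and update the predictor.

**Theorem 4.** *With the rounding described in Appendix C, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt{\beta dL\,T/\kappa_*}+\beta d^2L^2\min\big\{(18S)^{d/2},\,|\mathcal X_{[T]}|\big\}.$$
*With the predictor of Lemma 1(a), it uses $O(d^3L^3\bar N)$ bits. With that of Lemma 1(b), its leading term is $O(dL\sqrt{T/\kappa_*})$.*

Restricting the quadratic update to rounds with a narrow logit range follows Faury et al. (2022) and Lee and Oh (2025). Their treatment of the remaining rounds costs a multiple of $\kappa$. The sketched cuts replace this cost by $\bar E$.

### 3.3 More Discussions and Limitations

**What the memory is for.** With the predictor of Lemma 1(a), Algorithm 2 depends on the rewards only through that predictor's state and the end times of its $O(dL)$ phases. If the arm set is fixed, a learner that stores these can replay all earlier rounds from its random tape. It then attains the bound of Theorem 4 with $O(d^2L^2)$ bits. The large memory is thus needed only to remember which arms were offered. For comparison, constant space is also nearly enough in stochastic bandits with a fixed finite arm set (Liau et al., 2018).

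**Range of the results.** Theorem 1 separates the two regimes when $S$ is much larger than $\log T$. This is where bounds containing $\kappa$ are vacuous, so it does not conflict with the existing one-pass guarantees. The logarithmic factors have exponents that grow with $d$. We do not characterize budgets below $O(d^2L^2)$ bits, or those within logarithmic factors of the threshold.

**Time and other links.** We count memory only and make no claim about running time. Our upper bounds are specific to the logistic link.

## 4 Analysis

This section proves the core of the memory lower bound. The remaining proofs are in the appendix.

### 4.1 Every New Arm Must Be Tried

The arm $0$ has mean $1/2$ under every parameter. An arm with logit $1$ is better by more than $1/5$. An arm with logit at most $-2$ is worse by more than $1/3$.

**Lemma 4.** *Fix $D\ge2$, parameters $\theta_0,\theta\in\Theta$, and arm sets that all contain $0$. Let $x$ be an arm offered throughout an interval $I$ of $\ell$ rounds and never before. Suppose that:*

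- *under $\theta_0$, every nonzero arm has logit at most $-D$;*
- *under $\theta$, the arm $x$ has logit $1$, and every other nonzero arm offered by the end of $I$ has logit at most $-D$.*

*If a learner has expected regret at most $R\le\min\{\ell,e^D\}/40$ under both parameters, then under $\theta_0$ it plays $x$ during $I$ with probability at least $3/4$.*

*Proof.* Under $\theta$, failing to play $x$ during $I$ costs at least $\ell/5$. This event therefore has probability at most $1/8$.

Couple the two runs by using the same tape and the same uniform variables to generate rewards. Until $x$ is played or $I$ ends, the runs can separate only in a round where another nonzero arm is played. In each such round they separate with probability at most $e^{-D}$. Under $\theta_0$, the expected number of nonzero plays is at most $3R$. Hence they separate in this period with probability at most $3Re^{-D}\le1/8$. ∎

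### 4.2 A Small Memory Cannot Recognize Old Arms

A *needle family* of size $N_0$ and depth $D\ge2$ consists of arms $x_1,\dots,x_{N_0}$ and parameters $\theta_0,\theta_1,\dots,\theta_{N_0}\in\Theta$ such that
$$x_i^\top\theta_i=1\quad(i\ge1),\qquad x_j^\top\theta_i\le-D\quad(i\ge0,\ j\ne i).$$

**Main Challenge.** A needle family makes every learner pay about $N_0$, but only once. To separate learners by memory, we must make a small learner pay repeatedly while $\theta_*$ stays fixed. Simply adding one arm to the previous arm set would not work, because a short checksum of the old set identifies the addition.

**Our Solution.** We draw a hidden catalog of needles and offer a fresh random part of it in each epoch. The random omissions prevent any short checksum from revealing whether an offered arm belongs to the catalog.

**Lemma 5.** *Take a needle family, an integer $1\le k\le\min\{N_0,T\}$, and a learner with $M\le N_0/50$ bits. There is an instance with $\theta_*\in\{\theta_0,\dots,\theta_{N_0}\}$ and at most $k+1$ arms per round, all from $\{0,x_1,\dots,x_{N_0}\}$, on which*
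$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac1{80}\min\{\sqrt{kT},e^D\}.$$

*Proof.* Suppose the expected regret is at most $R=\min\{\sqrt{kT},e^D\}/80$ on all these instances. Use $J=\lfloor\sqrt{T/k}\rfloor$ epochs of length $\ell=\lfloor\sqrt{kT}\rfloor$, and offer only $0$ afterwards. Then $R\le\min\{\ell,e^D\}/40$.

Draw the catalog $A\in\{0,1\}^{N_0}$ uniformly, once. For each epoch, independently draw a uniform $Z\in\{0,1\}^{N_0}$ and a uniform $k$-subset $G$ of $\{1,\dots,N_0\}$. Throughout that epoch, offer
$$\{0\}\cup\{x_i:i\in G,\ A_iZ_i=1\}.$$
Run the learner under $\theta_0$. Fix an epoch and let $W$ be the state at its start. The pair $(Z,G)$ of this epoch is independent of $(A,W,\omega)$.

Let $V=(Z_j,A_jZ_j)_{j\le N_0}$, and let $V_{-i}$ omit coordinate $i$. Define $f_i(W,\omega,V_{-i})$ as the probability that the learner, started from $W$, plays $x_i$ in this epoch when offered
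$$\{0,x_i\}\cup\{x_j:j\in G\setminus\{i\},\ A_jZ_j=1\}.$$
This probability is over the rewards under $\theta_0$ and over $G$ conditioned to contain $i$. Put $p_i^b=\mathbb E[f_i\mid A_i=b]$ for $b\in\{0,1\}$.

*New arms.* If $A_i=0$, then $x_i$ was never offered before. Lemma 4, with $\theta=\theta_i$, applies to every realization of the modified arm sets. Hence $p_i^0\ge3/4$.

*Old arms.* Let $I_i=I(A_i;W\mid\omega,V_{-i})$ be the conditional mutual information, in nats. Since $A_i$ is independent of $(\omega,V_{-i})$, this equals $I(A_i;W,\omega,V_{-i})$. Apply Pinsker's inequality to each conditional law of $(W,\omega,V_{-i})$ given $A_i$, against the average of the two. This gives $|p_i^1-p_i^0|\le\sqrt{2I_i}$.

The bits of $A$ are independent given $(\omega,V)$, so
$$\sum_iI(A_i;W\mid\omega,V)\le I(A;W\mid\omega,V)\le M\ln2.$$
When $Z_i=1$, the vector $V$ reveals $A_i$. When $Z_i=0$, it reveals nothing beyond $V_{-i}$, because $Z_i$ is independent of $(A,W,\omega,V_{-i})$. The $i$-th summand therefore equals $I_i/2$. By the Cauchy–Schwarz inequality,
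$$\frac1{N_0}\sum_ip_i^1\ge\frac34-\sqrt{\frac{4M\ln2}{N_0}}\ge\frac12.$$

*Regret.* In the unmodified epoch, $x_i$ is played with probability $kp_i^1/(4N_0)$. Each epoch thus contains at least $k/8$ nonzero plays in expectation. The expected regret under $\theta_0$ is at least $Jk/24\ge\sqrt{kT}/48>R$. Some realization of the arm sets then contradicts our assumption. ∎

**More Technical Comparisons.** Needle families are a quantitative form of the fragility construction of Dong et al. (2019). Bakhtiari et al. (2025) prove related lower bounds on the eluder dimension. Neither paper restricts memory. Our information calculation is the direct-sum argument for set disjointness (Bar-Yossef et al., 2004), and the use of epochs resembles lower bounds for apple tasting (Helmbold et al., 2000). Munteanu et al. (2018) and Dexter et al. (2024) prove space lower bounds for approximating the logistic loss of arbitrary data. These do not bound regret, since a learner need not approximate that loss. Finally, $\bar N$ and $\bar E$ play the roles of the star number (Foster et al., 2021) and the eluder dimension (Russo and Van Roy, 2013).

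## 5 Conclusion

This paper determined, up to logarithmic factors, how the minimax regret of logistic bandits depends on memory in every fixed dimension. There is a threshold at $S^{(d-2)/2}$ bits. Below it, the learner must repeat its exploration, and the coefficient of $\sqrt T$ is $S^{(d-2)/4}$. Above it, the nonlinearity costs at most an additive $S^{d/2}$. Natural next steps are a characterization that is tight uniformly in $d$, time-efficient versions of the two algorithms, and the case of independent, identically distributed arm sets.

## A Proofs of Theorems 1 and 2 and the Corollaries

### A.1 Proof of Theorem 2

For a unit vector $v\in\mathbb R^{d-1}$ and $\rho\in[1/2,1]$, define
$$x(v,\rho)=\frac{(1,\rho v)}{\sqrt2},\qquad\theta(v,\rho)=\frac{(2-\rho S,\,Sv)}{\sqrt2},\qquad\theta_0=\frac{(-S,0)}{\sqrt2}.$$
For $S\ge2$, these vectors satisfy the norm constraints, and
$$x(v',\rho')^\top\theta(v,\rho)=1-\frac S2\big(\rho-\rho'v^\top v'\big),\qquad x(v,\rho)^\top\theta_0=-\frac S2.\tag{1}$$

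Let $D=\ln T+2$ and $\delta=\underline S^{-1/2}$, so that $S\delta^2/8=D+1$. A maximal $\delta$-separated subset of the unit sphere of $\mathbb R^{d-1}$ is a $\delta$-cover. Deleting one coordinate turns it into a $\delta$-cover of the unit ball of $\mathbb R^{d-2}$. By volume, it has at least $\underline N$ points. Let $\mathcal V$ consist of $\underline N$ of them.

For integers $0\le i\le2\underline S$, let $\rho_i=1/2+i\delta^2/4$, and call $\{x(v,\rho_i):v\in\mathcal V\}$ layer $i$. Suppose $x(v',\rho')$ is in a lower layer than $x(v,\rho)$, or is a different arm of the same layer. In the first case $\rho-\rho'v^\top v'\ge\rho-\rho'$, and in the second it equals $\rho\|v-v'\|^2/2$. Both are at least $\delta^2/4$, so (1) gives
$$x(v',\rho')^\top\theta(v,\rho)\le-D.\tag{2}$$
Also $-S/2\le-D$.

*Part (a).* One layer is a needle family of size $\underline N$ and depth $D$. Since $e^D\ge T\ge\sqrt{kT}$, Lemma 5 gives the claim.

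*Part (b).* Each layer contains $\lfloor\underline N/k\rfloor\ge\underline N/(2k)$ disjoint blocks of $k$ arms. There are at least $2\underline S$ layers, hence at least $\underline S^{d/2}/k$ blocks. Use the $J$ epochs from Lemma 5. In each, offer $0$ and the next block, in increasing order of layers. Once the blocks or epochs run out, offer only $0$.

If the worst-case regret exceeds $\sqrt{kT}/80$, we are done. Otherwise, by (2), Lemma 4 applies to each offered arm $x(v,\rho)$ with $\theta=\theta(v,\rho)$. The expected regret under $\theta_0$ is then at least $\frac13\cdot\frac34\min\{Jk,\underline S^{d/2}\}$. Since $Jk\ge\sqrt{kT}/2$, the claim follows. ∎

### A.2 Proof of Theorem 1

The upper bounds follow from Theorems 3 and 4, together with $\kappa_*\ge4$ and $\mathrm{Reg}_T\le T$.

For the lower bounds, first take the arm set $\{0,e_1\}$ and the parameters $\pm e_1/\sqrt T$. The two runs have Kullback–Leibler divergence at most $1/2$, hence total variation at most $1/2$. A wrong choice costs at least $1/(5\sqrt T)$. Thus $\mathfrak R(\infty)\ge\sqrt T/20$.

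If $\underline S<1$, then $S\le32L$, and this bound already matches both formulas up to powers of $L$. Otherwise combine it with Theorem 2, using $\underline S\ge S/(32L)$ and $K-1\ge K/2$. ∎

### A.3 Proofs of the Corollaries

*Corollary 1.* Let $N_0=\lceil\sqrt T\rceil$, $S=32(\ln T+3)$ and $d=2+\lceil\log_2N_0\rceil$. Then $\underline S=4$, and each layer in Appendix A.1 has $2^{d-2}\ge N_0$ arms. Keep $N_0$ arms of one layer, together with $0$. The lower bound is Lemma 5 with $k=N_0$. The upper bound is Theorem 4 with $|\mathcal X_{[T]}|\le N_0+1$. ∎

*Corollary 2.* The upper bound is Theorem 4 with Lemma 1(b).

For the lower bound, let $N_0=\lceil S^{4p+1}\rceil$ and $\eta=\sqrt{4\ln(2N_0)/(d-1)}=o(1)$. Two independent normalized sign vectors in $\mathbb R^{d-1}$ satisfy $|v^\top v'|>\eta$ with probability at most $2(2N_0)^{-2}$, by Hoeffding's inequality. A union bound gives $N_0$ unit vectors with pairwise $|v^\top v'|\le\eta$.

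By (1) with $\rho=1$, these vectors define a needle family of depth $D=S(1-\eta)/2-1$. All its logits have modulus at most $S(1+\eta)/2$, which bounds $\kappa_{\mathcal X}$. Take $T=\lfloor e^{2D}/N_0\rfloor$ and $k=N_0$. For large $S$, we have $k\le T$ and $(S\ln T)^p\le S^{2p}\le N_0/50$. Lemma 5 gives regret at least $\sqrt{N_0T}/80\ge2S^{2p}\sqrt T$. Therefore $b(S)\ge\sqrt T=e^{S/2-o(S)}$. ∎

## B Proof of Theorem 3

### B.1 Main Proof

The algorithm stores only the predictor's state. Its probabilities are valid because $|\mathcal W_j|\le m$. There are $O(L)$ scales, all at least $1/T$.

Write $\mathbb E_t$ for expectation given the past, and let $\Delta_t=\mu(x_{t,*}^\top\theta_*)-\mu(\hat x^\top\hat\theta_t)$. The regret of round $t$ is
$$\Delta_t+\mathrm{gap}(X_t)+\big(\mu(z_t)-\mu(X_t^\top\theta_*)\big).$$
The second term has conditional mean at most $\sum_j2^{-j-1}\cdot2\varepsilon_j\lesssim L\varepsilon_0$. The third is at most $\sqrt{2h_t}$, by Lemma 6(a).

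For the first term, suppose $\Delta_t\ge\varepsilon_0$. Choose $j$ such that
$$\varepsilon_j\le\mu(x_{t,*}^\top\theta_*)-\mu(x_{t,*}^\top\hat\theta_t)=\Delta_t+\mathrm{gap}(x_{t,*})<2\varepsilon_j.$$
Then $\varepsilon_j\le1$ and $\mathrm{gap}(x_{t,*})\le2\varepsilon_j$. By Lemma 3, some arm of $\mathcal W_j$ has prediction error at least $\varepsilon_j/(200d)$. Lemma 6(a) gives
$$2\,\mathbb E_th_t\ge\frac{2^{-j-1}}m\cdot\frac{\varepsilon_j^2}{(200d)^2}=\frac{\varepsilon_0\varepsilon_j}{2m(200d)^2}.$$
Since $\Delta_t<2\varepsilon_j$, in every case $\Delta_t\lesssim\varepsilon_0+md^2\,\mathbb E_th_t/\varepsilon_0$.

Lemma 1(a) and $h_t\le1$ give $\mathbb E\sum_th_t\lesssim d^2L^2$. Summing over rounds,
$$\mathbb E[\mathrm{Reg}_T]\lesssim TL\varepsilon_0+\frac{md^4L^2}{\varepsilon_0}+dL\sqrt T\lesssim d^2L^{3/2}\sqrt{mT}.\qquad∎$$

### B.2 Useful Lemmas

**Proof of Lemma 1.** Let $\ell_t(z)=\ln(1+e^z)-r_tz$ and $z_t^*=X_t^\top\theta_*$. We use the standard Hellinger supermartingale (see Zhang, 2006). Given the past and $X_t$, the variable $\exp\big((\ell_t(z_t^*)-\ell_t(z_t))/2\big)$ has mean $1-h_t\le e^{-h_t}$. Apply Ville's inequality from each starting round and take a union bound. With probability at least $1-1/T$, for all $s\le t$,
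$$2\sum_{i=s}^th_i\le\sum_{i=s}^t\big(\ell_i(z_i)-\ell_i(z_i^*)\big)+4\ln T.\tag{3}$$
We work on this event. Let $\Theta'=\theta_*+(\Theta-\theta_*)/(2ST)$. This subset of $\Theta$ has relative volume $(2ST)^{-d}$ and lies within distance $1/T$ of $\theta_*$.

*Part (b).* Let $\mu(z_t)$ be the posterior mean of $\mu(X_t^\top\theta)$ under the uniform prior on $\Theta$. The cumulative loss telescopes to $-\ln\mathbb E_\theta\exp(-\sum_t\ell_t(X_t^\top\theta))$. Each $\ell_t$ is $1$-Lipschitz. Restricting the expectation to $\Theta'$ therefore bounds this loss by $\sum_t\ell_t(z_t^*)+1+d\ln(2ST)$. Now apply (3).

*Part (a): construction.* Let $b=4\ln T+2$ and $\nu=1/(dST^2)$. Maintain a convex body $\mathcal K$, initially $\Theta$, and a vector $\zeta$, initially $0$. Predict with the centroid $\hat\theta_t=c$ of $\mathcal K$. After each round, add $(r_t-\mu(z_t))X_t$ to $\zeta$, with coordinates rounded toward zero to multiples of $\nu$. If
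$$\max_{\theta\in\mathcal K}\zeta^\top(\theta-c)\ge4db,$$
end the current phase: replace $\mathcal K$ by $\{\theta\in\mathcal K:\zeta^\top(\theta-c)\ge-b\}$ and reset $\zeta=0$. The new body contains a neighborhood of $c$, so its centroid is defined. Stop updating if $P=\lfloor5d\ln(2ST)\rfloor+1$ phases are completed.

The final vectors $\zeta$ of the completed phases determine $\mathcal K$ recursively. Storing them and the current $\zeta$ takes $O(PdL)=O(d^2L^2)$ bits.

*Validity.* By convexity, $\ell_t(z_t)-\ell_t(z_t^*)\le(r_t-\mu(z_t))X_t^\top(\theta_*-c)$. Rounding changes the sum of the right-hand sides by at most $2ST\sqrt d\,\nu\le1$. Thus (3) gives, at every moment of a phase,
$$0\le2\sum_{\text{phase so far}}h_t\le\zeta^\top(\theta_*-c)+b-1.\tag{4}$$
Since $\|\zeta\|\le T$, every update retains all of $\Theta'$.

*Number of phases.* At the end of a phase, let $w\ge4db$ be the maximum above. Consider the homothety with ratio $w/(w+b)$ about a maximizer. It maps the new body into $\{\theta\in\mathcal K:\zeta^\top(\theta-c)\ge0\}$. By Grünbaum's theorem, the update multiplies the volume by at most
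$$(1+b/w)^d(1-1/e)\le e^{1/4}(1-1/e)\le e^{-1/5}.$$
As $\Theta'$ is retained, fewer than $P$ phases are completed.

*Accuracy.* Before the last round of any phase, $\zeta^\top(\theta_*-c)<4db$. By (4) and $h_t\le1$, the phase contributes at most $2db+b/2+1\le3db$ to $\sum_th_t$. The total is at most $3dbP=O(d^2L^2)$. ∎

**Proof of Lemma 2.** We first reduce the dimension by one. For a cut $(x,a)$, let $j$ be the first coordinate of largest modulus. Choose $\lambda\in[1,2)$ so that $\lambda|x_j|$ is a power of two. Set $\xi=\lambda x$ and $b=\lceil2\lambda a\rceil/2$, so that
$$\lambda a\le b<\lambda a+1/2.$$
Group the cuts by the triple $(j,\xi_j,b)$. Since $1/(S\sqrt d)\le|x_j|\le1$, there are $O(dL^2)$ groups. Within a group, $\xi^\top\theta=\xi_j\theta_j+y^\top\theta_{-j}$. The first term is common to the group, and $y=\xi_{-j}$ lies in the ball of radius $2$ in $\mathbb R^{d-1}$. Let $\varepsilon=1/(2S)$.

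*Part (a).* In each group, keep the cuts selected by Lemma 7(a) with accuracy $\varepsilon$. If $\theta\in\Theta$ obeys them, then $\xi^\top\theta\le b$ for each kept cut. Every cut of the group then has $\xi^\top\theta\le b+1/2<\lambda a+1$, which gives $x^\top\theta\le a+1$.

For insertions, we use merge-and-reduce (Agarwal et al., 2004). Each group holds at most one bucket of each rank. A new cut forms a bucket of rank zero. Two buckets of equal rank are merged into one of the next rank, which is reduced by Lemma 7(a) with accuracy $\varepsilon/\lceil\log_2T\rceil$. Ranks never exceed $\log_2T$, so the accumulated error is at most $\varepsilon$. Each group has $O(L)$ buckets, each of size at most $2d(32S\lceil\log_2T\rceil)^{(d-2)/2}$. The total is at most $\bar N$. The label of a cut records its bucket.

*Part (b).* Let $i'<i$ belong to the same group. Then $\xi_{i'}^\top\theta_i\le b$, while $\xi_i^\top\theta_i\ge\lambda_ia_i+1>b+1/2$. Delete coordinate $j$ of $\theta_i$ and normalize the result to a unit vector $v_i$. It satisfies $v_i^\top(y_i-y_{i'})\ge\varepsilon$ for all such $i'$. By Lemma 7(b), each group contains at most $2d(18S)^{d/2}$ cuts. ∎

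**Proof of Lemma 3.** Write $\hat z(x)=x^\top\hat\theta$. The set $\mathcal W$ has two parts.

For the first part, consider the vectors $\mu'(\hat z(x))x$ for arms $x\in\mathcal Y$ with $\mu'(\hat z(x))\ge\varepsilon/100$. Include the at most $d$ arms of a barycentric spanner of these vectors. For the second, include the arms appearing in a sketch of
$$\mathcal H=\{(x,a):x\in\mathcal Y,\ \|x\|\ge1/S,\ a\in\mathbb Z,\ a\ge\hat z(x)+1,\ \mu'(a)\ge\varepsilon/100\}.$$
These pairs are cuts, since $\mu'(a)\le e^{-|a|}$.

Let $x$ and $\theta$ be as in the lemma, and put $\Delta=\theta-\hat\theta$.

If $x^\top\Delta\le4$, Lemma 6(c) gives $\mu'(\hat z(x))x^\top\Delta\ge\varepsilon/14$, and in particular $\mu'(\hat z(x))\ge\varepsilon/56$. Some spanner arm $w$ therefore has $\mu'(\hat z(w))|w^\top\Delta|\ge\varepsilon/(14d)$. By Lemma 6(b), its prediction error is at least
$$\tfrac12\mu'(\hat z(w))\min\{1,|w^\top\Delta|\}\ge\varepsilon/(200d).$$

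If $x^\top\Delta>4$, then $\|x\|>2/S$. Lemma 6(c) gives a cut $(x,a)\in\mathcal H$ with $x^\top\theta\ge a+2$. Hence $\theta$ violates some cut $(w,a')$ of the sketch, so $w^\top\theta>a'\ge\hat z(w)+1$. By Lemma 6(b), the error at $w$ is at least $\mu'(a')/2\ge\varepsilon/200$. ∎

## C Proof of Theorem 4

**Rounding and memory.** The learner rounds the coordinates of each arm toward zero to multiples of $1/(dST^2)$. It runs Algorithm 2 on the rounded set and plays a preimage of the selected arm. Logits change by at most $T^{-2}$. The run can therefore be coupled with a run on the rounded instance so that they agree with probability at least $1-1/T$. The expected regret and $T/\kappa_*$ change by $O(1)$, so we may assume that all arms lie on this grid.

The coefficients of each term added to $Q$ are rounded to $O(L)$ bits, so that the accumulated error on $\Theta$ is at most $1$. Below, $Q$ denotes the exact sum. A parameter passes the stored test if $Q(\theta)\le320\beta$, and any parameter that passes has $Q(\theta)\le320\beta+2$.

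Each cut takes $O(dL)$ bits. Apart from the predictor, the memory is $O(B\bar NdL+d^2L)$ bits, which gives the stated bound.

**Properties of a proposed cut.** Write the cut as $(\sigma X_t,a_t)$, with $\sigma=1$ in case (i) and $\sigma=-1$ in case (ii). In both cases,
$$\sigma z_t+1\le a_t\le\sigma X_t^\top\theta'-2,\qquad g_t\le500\,\mu'(a_t).\tag{5}$$
The first part is immediate from the definitions. In case (i), the second is Lemma 6(c). In case (ii), that lemma gives $g_t\le56\mu'(z_t)$, and $\mu'(a_t)\ge e^{-2}\mu'(z_t)$.

Since $g_t\ge1/T$, we have $|a_t|\le\ln T+7$. Also $2S\|X_t\|\ge|X_t^\top\theta'-z_t|>4$. Thus both $(\sigma X_t,a_t)$ and $(\sigma X_t,a_t+1)$ are cuts.

**Number of insertions.** Consider one list. When a cut $(x,a)$ is inserted, $\theta'$ obeys the current sketch. It therefore satisfies every earlier cut of the list with the threshold raised by one. By (5), it also has $x^\top\theta'\ge a+2$. Lemma 2(b), applied to the raised cuts, shows that the list receives at most $\bar E$ insertions. The same observation shows that no cut is inserted twice, so the list also receives at most $O(L|\mathcal X_{[T]}|)$ insertions.

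Let $\Gamma$ be the sum of $g_t$ over rounds in which a cut is proposed. By (5), each proposal is inserted with probability at least $g_t/10^4$. Hence
$$\mathbb E\Gamma\lesssim B\min\{\bar E,L|\mathcal X_{[T]}|\}.\tag{6}$$

**Validity of the confidence set.** Let $F_t$ indicate that a cut violated by $\theta_*$ is inserted in round $t$. If $\theta_*$ violates the proposed cut, then $[a_t-1,a_t]$ lies between $\sigma z_t$ and $\sigma z_t^*$, where $z_t^*=X_t^\top\theta_*$. Since $h(-z,-z')=h(z,z')$, Lemma 6(b) gives $h_t\ge\mu'(a_t)/20$.

Given the past and $X_t$, the probability that $F_t=1$ is therefore at most $h_t$. So $\exp\big(\sum_{s\le t}(F_s-2h_s)\big)$ is a supermartingale. By Ville's inequality and $\beta$-accuracy, with probability at least $1-2/T$,
$$\sum_th_t\le\beta,\qquad\sum_tF_t\le2\beta+\ln T<B.$$
We work on this event. Some list never receives a false cut, and $\theta_*$ always obeys its sketch.

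We show by induction that $\theta_*\in\mathcal C_t$. If this holds in a round of type (iii), then $|z_t^*-z_t|\le4$. Lemma 6(b), with $\varepsilon=|z_t^*-z_t|/4$, gives $\mu'(z_t)(z_t^*-z_t)^2\le320h_t$. Thus $Q(\theta_*)\le320\beta$ after the update, which completes the induction. By optimism, the regret of every round is at most $\mu(u_t)-\mu(z_t^*)$.

Let $\Sigma=\sum_t\mu'(z_t^*)$. Since $\mu'=\mu(1-\mu)$ is a $1$-Lipschitz function of $\mu$,
$$\Sigma\le T/\kappa_*+\mathrm{Reg}_T.$$

**Rounds of type (iii).** Define $H_t=S^{-2}I+\sum_s\mu'(z_s)X_sX_s^\top$, with the sum over earlier rounds of this type. Then
$$\|\tilde\theta_t-\theta_*\|_{H_t}^2\le4+2Q(\tilde\theta_t)+2Q(\theta_*)\lesssim\beta.$$
Put $e_t=\sqrt{\mu'(z_t)}\,(u_t-z_t^*)$. Both $u_t$ and $z_t^*$ lie in $[z_t-4,z_t+4]$, where $\mu'$ varies by a constant factor. So $0\le e_t\le4$, and the regret of the round is $O\big(\sqrt{\mu'(z_t^*)}\,e_t\big)$. By the Cauchy–Schwarz inequality,
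$$e_t^2\lesssim\beta\min\big\{1,\mu'(z_t)\|X_t\|_{H_t^{-1}}^2\big\}.$$
The elliptical potential lemma gives $\sum e_t^2\lesssim\beta dL$. These rounds therefore contribute $O(\sqrt{\beta dL\,\Sigma})$.

**All other rounds.** Here the regret is at most $g_t+|\mu(z_t)-\mu(z_t^*)|$. The first terms sum to at most $1+\Gamma$. By Lemma 6(a), the second terms sum to at most $4\sqrt{\beta\Sigma}+3\beta$.

**Overall regret bound.** Combining these bounds,
$$\mathrm{Reg}_T\lesssim\sqrt{\beta dL\,(T/\kappa_*+\mathrm{Reg}_T)}+\beta+\Gamma.$$
Solving this inequality gives $\mathrm{Reg}_T\lesssim\sqrt{\beta dL\,T/\kappa_*}+\beta dL+\Gamma$. The failure event adds at most $2$ in expectation. The theorem follows from (6) and $B\lesssim\beta$. ∎

## D Technical Lemmas

We use four known results.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
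- *Grünbaum (1960).* A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
- *Barycentric spanners (Awerbuch and Kleinberg, 2008).* Every finite subset of $\mathbb R^d$ has a subset of at most $d$ elements that expresses each of its elements with coefficients in $[-1,1]$.
- *Elliptical potential lemma (Abbasi-Yadkori et al., 2011).* If $H_1\succ0$ and $H_{t+1}=H_t+y_ty_t^\top$, then $\sum_{t\le T}\min\{1,\|y_t\|_{H_t^{-1}}^2\}\le2\ln(\det H_{T+1}/\det H_1)$.

**Lemma 6.** *Write $h=h(z,z')$.*

*(a) $(\mu(z)-\mu(z'))^2\le2h$, and $|\mu(z)-\mu(z')|\le4\sqrt{\mu'(z')h}+3h$.*

*(b) Suppose an interval of length $\varepsilon\le1$ with endpoint $a$ lies between $z$ and $z'$. Then $|\mu(z)-\mu(z')|\ge\varepsilon\mu'(a)/2$ and $h\ge\varepsilon^2\mu'(a)/20$.*

*(c) Let $z<u$ and $g=\mu(u)-\mu(z)$. If $u-z\le4$, then $g\le14\mu'(z)(u-z)$. Otherwise, the integer $a$ of least modulus in $[z+1,u-2]$ satisfies $g\le100\mu'(a)$.*

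*Proof.* We use $e^{-|z|}/4\le\mu'(z)\le e^{-|z|}$ and $e^{-|s|}\le\mu'(z+s)/\mu'(z)\le e^{|s|}$. Write $\mu=\sin^2\phi$ with $\phi\in(0,\pi/2)$, and let $\alpha=|\phi(z)-\phi(z')|$. Then
$$\phi'=\tfrac12\sqrt{\mu'},\qquad h=1-\cos\alpha\ge\tfrac25\alpha^2.$$

(a) We have $|\mu(z)-\mu(z')|\le\sin\alpha$ and $\sin^2\alpha\le2h$. Taylor's formula for $\sin^2$ gives $|\mu(z)-\mu(z')|\le2\sqrt{\mu'(z')}\,\alpha+\alpha^2$, which proves the second bound.

(b) Integrate $\mu'$ and $\phi'$ over the interval. We have $\int_0^\varepsilon e^{-s}ds\ge\varepsilon/2$ and $\int_0^\varepsilon e^{-s/2}ds\ge3\varepsilon/4$. The first gives the bound on the means. The second gives $\alpha\ge\frac38\varepsilon\sqrt{\mu'(a)}$, and hence the bound on $h$.

(c) In the first case, $g\le\mu'(z)(e^{u-z}-1)\le14\mu'(z)(u-z)$. In the second, the interval has length greater than one, so $a$ exists. If $a>0$, minimality gives $z>a-2$, so $g\le e^{-z}\le e^{2-a}$. If $a<0$, it gives $u<a+3$, so $g\le e^u\le e^{a+3}$. If $a=0$, then $g\le1$. In every case $g\le e^{3-|a|}\le100\mu'(a)$. ∎

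**Lemma 7.** *Let $q\ge2$ and $0<\varepsilon\le1$. All points below lie in the ball of radius $2$ in $\mathbb R^q$.*

*(a) (Bronshtein and Ivanov, 1975.) Every nonempty finite set $Y$ has a subset $Y'$ of size at most $2q(16/\varepsilon)^{(q-1)/2}$ such that $\max_{Y'}v^\top y\ge\max_Yv^\top y-\varepsilon$ for all unit vectors $v$.*

*(b) Suppose points $y_1,\dots,y_m$ and unit vectors $v_i$ satisfy $v_i^\top(y_i-y_j)\ge\varepsilon$ for all $j<i$. Then $m\le2q(9/\varepsilon)^{(q+1)/2}$.*

*Proof.* (a) For each unit vector $v$, choose a maximizer $y(v)\in Y$ of $v^\top y$. Choose $\tau\ge1$ so that $p(v)=y(v)+\tau v$ has norm $3$. Take a maximal $2\sqrt\varepsilon$-separated family of the points $p(v)$, and keep the corresponding points $y(v)$.

The open balls of radius $r=\sqrt\varepsilon$ around this family are disjoint and lie in the shell with radii $3\pm r$. Their number is at most
$$\frac{(3+r)^q-(3-r)^q}{r^q}\le2q(4/r)^{q-1}.$$
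For any $v$, some kept $v'$ has $\|p(v)-p(v')\|\le2\sqrt\varepsilon$. Write $y=y(v)$ and $y'=y(v')$. The inequality $\|a+b\|^2\ge4a^\top b$ gives
$$4\varepsilon\ge4(y-y')^\top(\tau v-\tau'v')=4\tau v^\top(y-y')+4\tau'v'^\top(y'-y)\ge4v^\top(y-y').$$
The last step holds because both summands are nonnegative and $\tau\ge1$.

(b) Consider the caps $\{y_i+w:\|w\|\le1,\ v_i^\top w>1-\varepsilon\}$. The $i$-th cap misses the unit ball around every earlier point, so the caps are disjoint. They lie in the ball of radius $3$.

Let $V_q$ be the volume of the unit ball in $\mathbb R^q$. Each cap contains a cone of height $\varepsilon$ and base radius $\sqrt\varepsilon$, whose volume is $V_{q-1}\varepsilon^{(q+1)/2}/q$. Since $V_q\le2V_{q-1}$, we obtain $m\le2q\,3^q\varepsilon^{-(q+1)/2}$. ∎
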